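# Inverse Theorems for the Proper Orthogonal Decomposition of Parameter Dependent Semi-linear Elliptic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a Galerkin proper orthogonal decomposition (POD) method is governed by the neglected POD eigenvalues, which are commonly assumed to decay exponentially. We study this assumption for $-\Delta u+\mu u+F(u)=f$, where $\mu$ varies in a compact subinterval of $[0,\infty)$ and $F$ is monotone and locally Lipschitz with $F'(s)=O(|s|^\kappa)$ at infinity, $\kappa<4$. On a bounded Lipschitz domain in $\mathbb R^3$, the eigenvalues decay exponentially for every $f$ in the dual of the energy space if and only if $F$ extends holomorphically, with polynomial growth, to a strip around the real axis. Otherwise exponential decay fails for generic $f$. Stretched exponential and superalgebraic decay characterize the corresponding Gevrey and $C^\infty$ classes. In dimensions one and two, the equivalences hold for estimates that are uniform over solutions bounded in $L^6$. On cylinders with Neumann conditions, an analytic $F$ gives superexponential decay for every $f$ only if it is affine.

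**Keywords:** proper orthogonal decomposition, semi-linear elliptic equations, Kolmogorov widths, inverse theorems.

**Mathematics Subject Classification:** 35J61, 41A27, 41A46, 65N15.

## 1. Introduction

A POD reduced model replaces a parameter dependent equation by its Galerkin projection onto the dominant modes of its own solutions. For linear and monotone semi-linear elliptic equations with a reaction parameter, Kahlbacher and Volkwein [14] bounded the mean square error with $\ell$ modes by a multiple of $\sum_{i>\ell}\lambda_i$, where $\lambda_i$ are the POD eigenvalues. This becomes a convergence rate only when the decay of the $\lambda_i$ is known. In [14, Section 6.1] the law $\lambda_i=\lambda_1e^{-\alpha(i-1)}$ is postulated, and $\alpha$ is estimated numerically for linear test problems.

Here we ask for which nonlinearities such a law holds. We consider $-\Delta u+\mu u+F(u)=f$ with Dirichlet, Neumann or Robin conditions, where $F$ is monotone and satisfies the subcritical growth condition (2) below. The main result, Theorem 4.5, gives an alternative on every bounded Lipschitz domain in $\mathbb R^3$. If $F$ is holomorphic and polynomially bounded in a strip, the decay is exponential for all $f$ in the dual $V'$ of the energy space. If not, the decay is exponential only for a meagre set of $f$. The same theorem characterizes stretched exponential and superalgebraic decay, and it has a uniform version in all dimensions $d\le3$.

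Two further results complete the picture. In dimensions two and three, superalgebraic decay for one smooth right-hand side with bounded solution forces $F$ to be smooth at every value whose level set rotates with $\mu$ (Theorem 4.7). On cylinders with Neumann conditions, every non-affine analytic $F$ has a finite exponential rate for almost all data in suitable finite dimensional spaces, whereas the rate of the linear problem is infinite (Theorem 5.1).

Necessity of analyticity is not a general property of low-rank approximation. The function $\sum_k e^{-k}\cos(k^2s)$ is not analytic, yet its translates have exponentially decaying widths. Our proof therefore uses the equation. Small plateaus inserted into the solution show that all functions $\mu\mapsto F(s+z(x,\mu))$ lie close to one space of low dimension, where $z$ is the increment of the solution in $\mu$. The speed $\partial_\mu z$ varies with $x$. Hence a component of $F$ of frequency $N$ occupies at least a fixed multiple of $N$ dimensions, however sparse the spectrum of $F$ may be.

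The generic data in Theorem 4.5 are not claimed to be smooth. We leave open whether exponential decay for each individual $f\in V'$ forces analyticity when $d\le2$, and whether Theorem 5.1(ii) holds on general domains.

We turn to earlier work. Exponential convergence for linear problems with one parameter goes back to [17]; see [8] for recent estimates in terms of the snapshot set. Holomorphy is the standard sufficient condition for nonlinear problems [3, 4, 16], and Gevrey regularity of semi-linear solution maps is established in [9]. Our direct estimate is an adaptation of these ideas to unbounded solutions. Reduced spaces can outperform polynomial expansions [2], so the direct theory gives no converse. Lower bounds are known for transport and wave equations [7, 19], including their dependence on the transported profile [1]. Exponential lower bounds for attractors are obtained in [21], where isolated harmonics are also used. We know of no earlier theorem that recovers the regularity of a nonlinearity from POD eigenvalues or widths. The closest analogue is the theorem that only analytic functions operate on Fourier transforms [10].

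Section 2 introduces the elliptic problem, and Section 3 the POD method and the classes of nonlinearities. The direct and inverse estimates are proved in Section 4. Section 5 treats superexponential decay, and Section 6 contains examples.

## 2. Semi-linear parameter dependent elliptic system

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz domain and $H=L^2(\Omega)$. Let $V$ be $H^1_0(\Omega)$ or $H^1(\Omega)$, with inner product

$$\langle\varphi,\phi\rangle_V=\int_\Omega(\nabla\varphi\cdot\nabla\phi+\gamma\varphi\phi)\,dx+\beta\int_{\partial\Omega}\varphi\phi\,ds. \tag{1}$$

Here $\beta,\gamma\ge0$ are constants, and $\beta+\gamma>0$ if $V=H^1(\Omega)$. We denote the Riesz map by $A:V\to V'$ and equip $X=V\cap L^\infty(\Omega)$ with the sum of the two norms. Recall that $V\subset L^6(\Omega)$.

We write $\langle s\rangle=1+|s|$. Throughout, $F:\mathbb R\to\mathbb R$ is locally Lipschitz and

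$$F(0)=0,\qquad 0\le F'(s)\le C\langle s\rangle^\kappa\ \text{ a.e., for some }\kappa<4. \tag{2}$$

We may take $\kappa\ge3$. The condition $F(0)=0$ is a normalization, since a constant can be moved to the right-hand side.

Let $\mathcal I=[\mu_a,\mu_b]$ with $0\le\mu_a<\mu_b$. Given $f\in V'$ and $\mu\in\mathcal I$, we seek $u=u(\mu)\in V$ with

$$Au+\mu u+F(u)=f. \tag{3}$$

The map $u\mapsto F(u)\in L^{6/5}(\Omega)\subset V'$ is monotone, and Lipschitz on bounded subsets of $V$. By the Browder–Minty theorem, (3) has a unique solution, and $f\mapsto u(\mu)$ is Lipschitz with constant one.

In particular, $f\mapsto w=u(\mu_a)$ is a homeomorphism from $V'$ onto $V$. We denote its inverse by $w\mapsto f_w$. The increment $z(\mu)=u(\mu)-w$ satisfies

$$Az+\mu z+F(w+z)-F(w)=-(\mu-\mu_a)w. \tag{4}$$

**Lemma 2.1.** *Let $3/2<p\le2$, $g\in L^p(\Omega)$, $y\in V$ and $b\in L^{6/5}(\Omega)$. If $Ay+b=g$ and $by\ge0$ a.e., then $\|y\|_X\le C_p\|g\|_{L^p}$, with $C_p$ independent of $b$.*

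**Proof.** Testing with $y$ gives the bound in $V$. For $k\ge0$, let $\varphi=(y-k)_+$ and let $m(k)$ be the measure of $\{y>k\}$. Then

$$\|\varphi\|_V^2\le\langle y,\varphi\rangle_V\le\|g\|_{L^p}\|\varphi\|_{L^6}\,m(k)^{5/6-1/p}.$$

Thus $m(k')\le C\|g\|_{L^p}^6(k'-k)^{-6}m(k)^{5-6/p}$ for $k'>k$. Since $5-6/p>1$, Stampacchia's iteration [15, Chapter II, Lemma B.1] gives $y\le C_p\|g\|_{L^p}$. The same argument applies to $-y$. ■

It follows that $u(\mu)$ is bounded if $f\in H$. For general $f$, subtracting the equations at $\mu$ and $\nu$ gives $\|u(\mu)-u(\nu)\|_X\le C|\mu-\nu|\,\|u(\nu)\|_H$. Taking first $\nu=\mu_a$, we conclude that

$$\|u(\mu)\|_{L^6}\le C\|w\|_{L^6},\qquad\|u(\mu)-u(\nu)\|_X\le C|\mu-\nu|\,\|w\|_{L^6}. \tag{5}$$

For $\mu\ne\nu$ we put $q_{\mu\nu}=(u(\mu)-u(\nu))/(\mu-\nu)$.

**Lemma 2.2.** *Let $w\in X$ and let $\Omega_0\Subset\Omega$ be a ball. Then the $q_{\mu\nu}$ are uniformly bounded in $W^{2,4}(\Omega_0)\subset C^{1,1/4}(\overline\Omega_0)$. If in addition $w\in C^\infty(\Omega)$ and $F\in C^\infty(\mathbb R)$, they are uniformly bounded in $C^3(\overline\Omega_0)$.*

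**Proof.** By (5), $u(\mu)$ and $q_{\mu\nu}$ are uniformly bounded. In $\Omega$ we have

$$-\Delta q_{\mu\nu}+(\gamma+\mu+b)q_{\mu\nu}=-u(\nu),$$

where $b$ is a difference quotient of $F$ and is uniformly bounded. The first claim follows from interior $L^4$ estimates [6]. In the smooth case, repeated Schauder estimates for (4) bound all interior derivatives of $u(\mu)$, hence of $b$, and then of $q_{\mu\nu}$. ■

## 3. The POD Galerkin discretization

### 3.1. The POD method

Define $\mathcal C:L^2(\mathcal I)\to V$ by $\mathcal C\phi=\int_{\mathcal I}\phi(\mu)u(\mu)\,d\mu$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathcal C\mathcal C^*$, with orthonormal eigenfunctions $\psi_i$, and let $V^\ell=\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$. For $\ell\ge1$ we set

$$\varepsilon_\ell(f)^2=\sum_{i>\ell}\lambda_i=\min_{\dim W\le\ell}\int_{\mathcal I}\operatorname{dist}_V(u(\mu),W)^2\,d\mu. \tag{6}$$

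The minimum is attained at $V^\ell$ [14, Theorem 3.2]. Formula (6) shows that $\varepsilon_\ell$ is continuous on $V'$.

Let $u^\ell(\mu)$ be the Galerkin solution of (3) in $V^\ell$. Strong monotonicity and Lipschitz continuity on bounded sets give, as in [14, Theorem 5.2],

$$\varepsilon_\ell(f)^2\le E_\ell:=\int_{\mathcal I}\|u^\ell(\mu)-u(\mu)\|_V^2\,d\mu\le C(f)\,\varepsilon_\ell(f)^2. \tag{7}$$

So every decay statement about $\varepsilon_\ell$ is also one about the Galerkin error. The *exponential rate* is

$$\alpha(f)=\liminf_{\ell\to\infty}\frac{-\ln\lambda_\ell}{\ell}=\liminf_{\ell\to\infty}\frac{-\ln\varepsilon_\ell(f)^2}{\ell}\in[0,\infty].$$

The equation transfers low rank from $u$ to $F(u)$.

**Lemma 3.1.** *For each $f$ and $\ell$ there is a subspace $Y\subset L^2(\mathcal I)$ of dimension at most $2\ell+1$ such that*

$$\operatorname{dist}_{L^2(\mathcal I)}\Big(\int_\Omega F(u(x,\cdot))\varphi(x)\,dx,\ Y\Big)\le C\varepsilon_\ell(f)\|\varphi\|_V\quad\text{for all }\varphi\in V.$$

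*The constant is independent of $f$ and $\ell$.*

**Proof.** Put $\theta_i(\mu)=\langle u(\mu),\psi_i\rangle_V$ and $Y=\operatorname{span}\{1,\theta_i,\mu\theta_i:i\le\ell\}$. The integral equals $\langle f,\varphi\rangle_{V',V}-\langle u,\varphi\rangle_V-\mu\langle u,\varphi\rangle_H$. Replace $u$ by $\sum_{i\le\ell}\theta_i\psi_i$ in this expression. ■

### 3.2. Classes of nonlinearities

For $1\le\sigma<\infty$, a sequence $a_n$ *decays with order* $\sigma$ if $a_n\le C\exp(-cn^{1/\sigma})$ for some $C,c>0$. It decays with order $\infty$ if $a_n=O(n^{-m})$ for every $m$. The sequences $\lambda_\ell$ and $\varepsilon_\ell$ have the same orders of decay.

We write $F\in\mathcal G^\infty$ if $F$ is smooth and there are constants $K$ and $M_k$ with

$$|F^{(k)}(s)|\le M_k\langle s\rangle^K\quad\text{for all }s\in\mathbb R,\ k\ge1. \tag{8}$$

We write $F\in\mathcal G^\sigma$ if one can take $M_k=M^k(k!)^\sigma$. By Taylor's formula and Cauchy's estimates, $F\in\mathcal G^1$ exactly when $F$ has a holomorphic extension of polynomial growth to some strip $|\operatorname{Im}s|<\rho$.

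Fix an even real $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$. Let $F_1$ be obtained from $F$ by the Fourier multiplier $\chi(\xi)$. For $N=2,4,8,\dots$, let $F_N$ be obtained by the multiplier $\chi(\xi/N)-\chi(2\xi/N)$. Then $F=\sum_NF_N$ locally uniformly. We use the norm

$$\|G\|_*^2=\int_{\mathbb R}|G(s)|^2\langle s\rangle^{-14}\,ds,$$

which is finite for each $F_N$ by (2).

Let $\eta$ be smooth with compact support in $1/4<|\xi|<4$, and let $k\in\mathbb Z$. The kernel of the multiplier $(i\xi)^k\eta(\xi/N)$ is bounded by $C_{p,\eta}5^{|k|}N^{k+1}\langle Ns\rangle^{-p}$ for every $p$. Since $\langle s+t\rangle\le\langle s\rangle\langle t\rangle$, its norm on $L^2$ or $L^\infty$ with a fixed polynomial weight is at most

$$C\,5^{|k|}N^k. \tag{9}$$

Choosing $\eta=1$ on $1/2\le|\xi|\le2$, we find for $N\ge2$ a primitive $\Theta_N$ of $F_N$ such that

$$\|\Theta_N\|_*\le CN^{-1}\|F_N\|_*,\qquad|F_N(s)|\le CN^{1/2}\|F_N\|_*\langle s\rangle^7. \tag{10}$$

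**Lemma 3.2.** *Let $1\le\sigma\le\infty$. Suppose that $F\in\mathcal G^\sigma$, or that $\|F_N\|_*$ decays with order $\sigma$ in $N$. Then $F\in\mathcal G^\sigma$, and any exponent $K>\kappa$ can be used in* (8).

**Proof.** In both cases $|F_N(s)|\le a_N\langle s\rangle^{K_0}$ for some $K_0$, where $a_N$ decays with order $\sigma$. In the second case this follows from (10). In the first, (9) gives $|F_N(s)|\le C(5/N)^kM_k\langle s\rangle^{K_0}$ for all $k\ge1$. This suffices if $\sigma=\infty$. Otherwise take $k=\lfloor(N/(10M))^{1/\sigma}\rfloor$, so that $(5/N)^kM_k\le2^{-k}$.

By (2) and (9), we also have $|F_N(s)|\le C\langle s\rangle^\kappa$ for $N\ge2$. A weighted geometric mean of the two bounds yields $|F_N(s)|\le Ca_N^\theta\langle s\rangle^K$ for some $\theta>0$. Hence

$$|F_N^{(k)}(s)|\le C(5N)^ka_N^\theta\langle s\rangle^K.$$

Applying the multiplier $(i\xi)^{k-1}\chi(\xi)$ to $F'$ gives $|F_1^{(k)}(s)|\le C5^k\langle s\rangle^\kappa$. Now sum over $N$. For finite $\sigma$, use $\sum_NN^k\exp(-cN^{1/\sigma})\le C^k(k!)^\sigma$. ■

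## 4. POD decay estimates

### 4.1. The direct estimate

**Proposition 4.1.** *Let $F\in\mathcal G^\sigma$, $1\le\sigma\le\infty$, and $R>0$. Then $\sup\{\varepsilon_\ell(f_w):w\in V,\ \|w\|_{L^6}\le R\}$ decays with order $\sigma$.*

**Proof.** All constants may depend on $R$. By Lemma 3.2 we take $3<K<4$ in (8), and we put $p=6/K\in(3/2,2)$. Fix $\nu\in\mathcal I$ and write $v=u(\nu)$. By (5), $\|\langle v\rangle^K\|_{L^p}\le C$. By the Lax–Milgram lemma and Lemma 2.1, the operator $L=A+\nu+F'(v)$ has an inverse that is uniformly bounded from $L^p$ to $X$. We complexify both spaces.

Let $\sigma<\infty$, $m\ge2$ and $\rho=c_0m^{1-\sigma}$. For $2\le k\le m+1$ we have $k!\le2(2m)^{k-2}$. So, if $c_0\le1$ is small,

$$\frac{|F^{(k)}(s)|}{k!}\,\rho^{k-2}\le C2^{-k}\langle s\rangle^K\quad\text{for }2\le k\le m+1. \tag{11}$$

For complex $\mu$ with $|\mu-\nu|\le c_1\rho$, define

$$T_\mu y=-L^{-1}\Big((\mu-\nu)(v+y)+\sum_{k=2}^m\frac{F^{(k)}(v)}{k!}y^k\Big).$$

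By (11), $T_\mu$ has Lipschitz constant at most $C\rho$ on $\|y\|_X\le\rho$, and $\|T_\mu0\|_X\le Cc_1\rho$. For small $c_0,c_1$ independent of $m$, it maps this ball into itself and contracts by a factor $1/2$. Its fixed point $y(\mu)$ is holomorphic in $\mu$.

Let $\mu\in\mathcal I$ with $|\mu-\nu|\le c_1\rho$. For small $c_1$, the function $y_*=u(\mu)-v$ lies in the same ball by (5). Taylor's formula and (11) give $\|y_*-T_\mu y_*\|_X\le C2^{-m}$, whence $\|y_*-y(\mu)\|_X\le C2^{-m}$. On $|\mu-\nu|\le c_1\rho/2$, the Taylor polynomial of $y$ of degree $m$ has error at most $C2^{-m}$.

Thus, on an interval of length comparable to $m^{1-\sigma}$, the solution stays within $C2^{-m}$ of a space of dimension at most $m+2$. Covering $\mathcal I$ gives $\varepsilon_\ell\le C2^{-m}$ for $\ell\ge Cm^\sigma$. Finally, $\varepsilon_1\le C$ by (5).

For $\sigma=\infty$, fix $m$ and let $\rho$ and the constants depend on $m$. Both errors above are then $O(|\mu-\nu|^{m+1})$, which gives $\varepsilon_\ell=O(\ell^{-m-1})$. ■

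### 4.2. The inverse estimate

Let $\|\cdot\|_\circ$ be the norm of $V$ if $d=3$, and the norm of $L^6(\Omega)$ if $d\le2$. In this subsection $\mathcal U\subset V$ is an open ball for $\|\cdot\|_\circ$, and we assume

$$\varepsilon_\ell(f_w)\le\delta_\ell\quad\text{for all }w\in\mathcal U,\qquad 0<\delta_\ell\to0. \tag{12}$$

We fix a bounded $w\in\mathcal U\cap C^\infty(\Omega)$ that takes both signs. It exists by density, because a bump of fixed height and shrinking radius tends to zero in $\|\cdot\|_\circ$. Let $z$ be its increment and $Z=\sup|z|$. Constants may now depend on $w$ and $\mathcal U$.

We put $\tau=1$ if $F\in C^\infty(\mathbb R)$, and $\tau=1/2$ otherwise. The first lemma shows that $z$ is a non-degenerate phase in the sense of Hörmander [11].

**Lemma 4.2.** *There are a ball $B\Subset\Omega$ and a set $J\subset\mathcal I$ of positive measure such that*

$$\int_B\Big|\int_Je^{i\xi z(x,\mu)}\phi(\mu)\,d\mu\Big|^2dx\le C\langle\xi\rangle^{-\tau}\|\phi\|_{L^2(J)}^2\quad\text{for all }\xi\in\mathbb R,\ \phi\in L^2(J).$$

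**Proof.** If $z(\mu_b)$ were a constant $t$, then (4) would give

$$(\gamma+\mu_b)t+F(w+t)-F(w)=-(\mu_b-\mu_a)w\quad\text{in }\Omega.$$

The left side does not change sign, but the right side does. Hence $\nabla z(\mu_b)\not\equiv0$ on some ball $\Omega_0\Subset\Omega$.

By Lemma 2.2, $z$ is Lipschitz in $\mu$ with values in the reflexive space $W^{2,4}(\Omega_0)$. It is therefore differentiable a.e. and is the integral of its derivative. As $z(\mu_a)=0$, we have $\nabla\partial_\mu z\not\equiv0$ for a set of $\mu$ of positive measure. Each such $\mu$ belongs to one of the countably many closed sets

$$\{\mu\in\mathcal I:\ \partial_eq_{\mu\nu}\ge1/n\text{ on }B'\text{ for all }\nu\in\mathcal I\text{ with }0<|\nu-\mu|<1/n\},$$

where $n\in\mathbb N$, $e$ is a signed coordinate direction and $B'\Subset\Omega_0$ is a rational ball. One of these sets has positive measure. Let $J$ be a subset of it with positive measure and diameter less than $1/n$.

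Choose $0\le\eta\in C_c^\infty(B')$ with $\eta=1$ on a ball $B$. The integral in the lemma is bounded by the quadratic form with kernel

$$k(\mu,\nu)=\int\eta(x)\,e^{i\xi(\mu-\nu)q_{\mu\nu}(x)}\,dx.$$

We integrate by parts in the direction $e$ and use Lemma 2.2. One integration gives $|k(\mu,\nu)|\le C\langle\xi(\mu-\nu)\rangle^{-1}$. For smooth $F$, two integrations give the exponent $-2$. Schur's test completes the proof. ■

The next lemma extracts all translates of $F$ from a single nearby right-hand side.

**Lemma 4.3.** *For every large $\ell$ there is a subspace $Y\subset L^2(\mathcal I)$ of dimension at most $2\ell+1$ with*

$$\operatorname{dist}_{L^2(\mathcal I)}\big(F(s+z(x,\cdot)),Y\big)\le C\delta_\ell^{1/200}\langle s\rangle^6\quad\text{for all }s\in\mathbb R,\ x\in B. \tag{13}$$

**Proof.** Put

$$h=\delta_\ell^{1/20},\qquad S=h^{-1/10},\qquad r=h^7.$$

Cover $B$ by at most $Ch^{-3}$ cubes of a grid of width $h$. For every cube and every value in $h\mathbb Z\cap[-S,S]$, choose a ball of radius $2r$ inside the cube. There are at most $3h^{-2}$ values, so for small $h$ the balls can be taken disjoint. Denote their centres by $x_j$, their values by $s_j$ and their union by $D$. Then $|D|\le Ch^{-5}r^d\le Ch^2$.

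Let $0\le\eta_j\le1$ be a smooth cut-off supported in the $j$th ball, equal to one on $B(x_j,r)$, with $|\nabla\eta_j|\le C/r$. Define

$$\tilde w=w+\sum_j(s_j-w)\eta_j.$$

We have $\|\tilde w-w\|_{L^6}\le CSh^{1/3}$. If $d=3$, we also have

$$\|\tilde w-w\|_V^2\le CS^2r^{-2}|D|\le CS^2h^2. \tag{14}$$

Thus $\tilde w\in\mathcal U$ for large $\ell$.

Let $\tilde u=\tilde w+\tilde z$ be the solution for $f_{\tilde w}$, and put $y=\tilde z-z$. From (4),

$$\begin{aligned}&Ay+\mu y+F(\tilde w+\tilde z)-F(\tilde w+z)\\&\qquad=(\mu-\mu_a)(w-\tilde w)+\big(F(w+z)-F(w)\big)-\big(F(\tilde w+z)-F(\tilde w)\big).\end{aligned}$$

The right side vanishes outside $D$ and is bounded by $CS^4$. Lemma 2.1 with $p=2$ gives $\|y\|_{L^\infty}\le CS^4h$.

Let $Y$ be the space of Lemma 3.1 for $f_{\tilde w}$. Given $x\in B$ and $|s|\le S$, choose $j$ such that $x_j$ lies in the cube of $x$ and $|s_j-s|\le h$. By Lemma 2.2, $z$ is Lipschitz in space near $\overline B$, uniformly in $\mu$. So on $B(x_j,r)$ we have $|\tilde u(\mu)-s-z(x,\mu)|\le CS^4h$, and therefore

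$$|F(\tilde u(\mu))-F(s+z(x,\mu))|\le CS^8h=Ch^{1/5}.$$

Take $0\le\varphi\in C_c^\infty(B(x_j,r))$ with integral one and $\|\varphi\|_V\le Cr^{-5/2}$. By Lemma 3.1, the distance in (13) is at most $Ch^{1/5}+Ch^{20}r^{-5/2}\le Ch^{1/5}$.

For $|s|>S$, we use $|F(s+z)|\le C\langle s\rangle^5\le Ch^{1/10}\langle s\rangle^6$. Since $h^{1/10}=\delta_\ell^{1/200}$, (13) follows. ■

We combine the two lemmas by comparing the trace of a covariance operator with its norm, an argument that goes back to Ismagilov [12]. Fix $N\ge2$ and set

$$g_{x,s}=F_N(s+z(x,\cdot))\in L^2(J),\qquad d\mathfrak m=\langle s\rangle^{-14}\,dx\,ds\ \text{ on }B\times\mathbb R.$$

We restrict $Y$ to $J$. The distance to $Y$ is a seminorm, so convolution in $s$ shows that (13) also holds for $F_N$, with a constant independent of $N$. Together with $|z|\le Z$, this gives

$$\int\operatorname{dist}(g_{x,s},Y)^2\,d\mathfrak m\le C\delta_\ell^{1/100},\qquad\int\|g_{x,s}\|_{L^2(J)}^2\,d\mathfrak m\ge c\|F_N\|_*^2. \tag{15}$$

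Next let $\phi\in L^2(J)$ have norm one. Let $\chi_k$, $k\in\mathbb Z$, be integer translates of one smooth cut-off, with $\chi_k=1$ on $[k-Z,k+1+Z]$. For $s\in[k,k+1]$ we may replace $F_N$ by $\chi_kF_N$. Plancherel's theorem in $s$ and Lemma 4.2 then yield

$$\int_k^{k+1}\!\!\int_B|\langle g_{x,s},\phi\rangle|^2\,dx\,ds\le C\int_{\mathbb R}|\widehat{\chi_kF_N}(\xi)|^2\langle\xi\rangle^{-\tau}\,d\xi.$$

We have $\langle\xi\rangle^{-\tau}\le N^{-\tau}(1+N^2\langle\xi\rangle^{-2})$ and $\chi_kF_N=(\chi_k\Theta_N)'-\chi_k'\Theta_N$. Hence the right side is at most

$$CN^{-\tau}\int_{\operatorname{supp}\chi_k}\big(|F_N|^2+N^2|\Theta_N|^2\big)\,ds.$$

Multiplying by $\langle k\rangle^{-14}$, summing over $k$ and using (10), we obtain

$$\int|\langle g_{x,s},\phi\rangle|^2\,d\mathfrak m\le CN^{-\tau}\|F_N\|_*^2. \tag{16}$$

Apply (16) to an orthonormal basis of $Y$. By (15) and Pythagoras' theorem,

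$$c\|F_N\|_*^2\le C(2\ell+1)N^{-\tau}\|F_N\|_*^2+C\delta_\ell^{1/100}.$$

If $\ell$ is a small multiple of $N^\tau$, the first term on the right can be absorbed. This establishes the following estimate.

**Proposition 4.4.** *Suppose that* (12) *holds. Then there are $c,C>0$ such that, for all large dyadic $N$,*

$$\|F_N\|_*\le C\,\big(\delta_{\lfloor cN^\tau\rfloor}\big)^{1/200}.$$

### 4.3. Characterization of the decay

**Theorem 4.5.** *Let $d\le3$, let $F$ satisfy* (2), *and let $1\le\sigma\le\infty$. The following are equivalent.*

(a) *$F\in\mathcal G^\sigma$.*

(b) *For some, or equivalently every, $R>0$, the sequence $\sup\{\varepsilon_\ell(f_w):w\in V,\ \|w\|_{L^6}\le R\}$ decays with order $\sigma$.*

*If $d=3$, they are also equivalent to each of the following.*

(c) *The POD eigenvalues decay with order $\sigma$ for every $f\in V'$.*

(d) *The POD eigenvalues decay with order $\sigma$ for all $f$ in a non-meagre subset of $V'$.*

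**Proof.** By Proposition 4.1, (a) implies (b) for every $R$. This implies (c), and (c) implies (d) by Baire's theorem.

If (b) holds for some $R$, then (12) holds on a ball $\mathcal U$ with $\delta_\ell$ of order $\sigma$. In particular, $\delta_\ell$ decays with order $\infty$. Proposition 4.4 and Lemma 3.2 give $F\in\mathcal G^\infty$, so $\tau=1$. A second application of both results gives (a).

Assume (d) with $\sigma<\infty$. The closed sets

$$\{f\in V':\ \varepsilon_\ell(f)\le n\exp(-\ell^{1/\sigma}/n)\text{ for all }\ell\},\qquad n\in\mathbb N,$$

cover a non-meagre set, so one of them has an interior point. Since $w\mapsto f_w$ is a homeomorphism, (12) holds on a ball of $V$ with $\delta_\ell$ of order $\sigma$. As $d=3$, we conclude as before.

For $\sigma=\infty$, the same reasoning provides for each $m$ a ball on which $\delta_\ell=C\ell^{-m}$. Proposition 4.4 gives $\|F_N\|_*=O(N^{-m/400})$ for every $m$, and Lemma 3.2 gives (a). ■

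**Remark 4.6.** (i) The estimates in the proof of Proposition 4.1 are uniform in $\mu$. Also $\varepsilon_\ell\le|\mathcal I|^{1/2}d_\ell$, where $d_\ell$ is the Kolmogorov width of $u(\mathcal I)$ in $V$. Hence Theorem 4.5 holds for $d_\ell$ as well, and no other choice of linear reduced spaces avoids it.

(ii) For $\sigma=1$ one may take $m=\infty$ in the proof of Proposition 4.1, so $u$ is analytic in $\mu$. Thus, for $d=3$, POD converges exponentially for all data only if polynomial approximation in $\mu$ does.

(iii) By density and continuity, it suffices in (b) to consider smooth $f$. The restriction $d=3$ in (c) and (d) comes only from (14). ◇

### 4.4. A single smooth right-hand side

Let $d\in\{2,3\}$. Suppose that $w$ is bounded and that $f$, as a distribution in $\Omega$, is a smooth function. This holds, for instance, if $f\in H\cap C^\infty(\Omega)$. We call $(x_0,\mu_0)\in\Omega\times\mathcal I$ a *rotation point* if

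$$\liminf_{\mu,\nu\to\mu_0,\ \mu\ne\nu}\frac{|\nabla u(x_0,\mu)\wedge\nabla u(x_0,\nu)|}{|\mu-\nu|}>0.$$

If $\nabla u$ is continuously differentiable in $\mu$, this says that $\nabla u$ and $\partial_\mu\nabla u$ are linearly independent. Let $\mathcal O$ be the set of values of $u$ at rotation points. The following proof uses the integration method from the regularity theory of functional equations [13].

**Theorem 4.7.** *Under these assumptions, $\mathcal O$ is open. If the POD eigenvalues for this one $f$ decay with order $\infty$, then $F\in C^\infty(\mathcal O)$.*

**Proof.** Fix a rotation point. The functions $\nabla u(\mu)\wedge\nabla q_{\mu\nu}$ are locally equicontinuous in $x$, by Lemma 2.2 and interior regularity of $u$. So, after rotating coordinates, the point has a neighbourhood $Q\times J$ in $\Omega\times\mathcal I$, with $Q=Q_1\times Q'$ a box and $J$ an interval, on which

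$$|\nabla u(\mu)\wedge\nabla u(\nu)|\ge c|\mu-\nu|,\qquad\partial_1u\ge c. \tag{17}$$

All its points are rotation points, so $\mathcal O$ is open. We pass to a relatively compact smaller neighbourhood, and then shrink $Q'$ and $J$ further. There is then an interval $T$ around $u(x_0,\mu_0)$ such that, for $a\in T$, $x'\in Q'$ and $\mu\in J$, exactly one point $P_\mu(a,x')=(x_1,x')\in Q$ satisfies $u(P_\mu(a,x'),\mu)=a$.

Suppose that $F\in C^s_{\rm loc}(\mathcal O)$ for some non-integer $s>0$. This is true for $s=1/2$. Schauder estimates bound $u(\mu)$ in $C^{s+2}(\overline Q)$, uniformly for $\mu\in J$. Hence $b(a,x')=u(P_\mu(a,x'),\nu)$ is uniformly bounded in $C^{s+2}$, and (17) gives $|\nabla_{x'}b|\ge c|\mu-\nu|$.

Fix $\eta\in C_c^\infty(Q')$ with integral one and put $G_{\mu\nu}(a)=\int F(b(a,x'))\eta(x')\,dx'$. Integration by parts gives

$$G_{\mu\nu}'=-\int F(b)\operatorname{div}_{x'}\Big(\eta\,\partial_ab\,\frac{\nabla_{x'}b}{|\nabla_{x'}b|^2}\Big)dx'.$$

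Therefore $\|G_{\mu\nu}\|_{C^{s+1}(T)}\le C|\mu-\nu|^{-K}$ for some $K=K(s)$.

Take $2\ell+2$ equally spaced points $\nu_j$ across $J$, and intervals $J_j\subset J$ of length $r=\varepsilon_\ell^{1/4}+e^{-\ell}$ containing them. Some linear combination of the averages over the $J_j$, with coefficients normalized by $\max|c_j|=1$, annihilates the space $Y$ of Lemma 3.1. We apply that lemma to mollifiers of radius $r$. Since $F(u)$ is locally Lipschitz in $(x,\mu)$, we obtain

$$\sup_{x\in Q}\Big|\sum_jc_jF(u(x,\nu_j))\Big|\le C\ell\,(r+r^{-3}\varepsilon_\ell)\le C\ell r.$$

Choose $i$ with $|c_i|=1$, insert $x=P_{\nu_i}(a,x')$ and integrate against $\eta$. The function $G_\ell=-c_i^{-1}\sum_{j\ne i}c_jG_{\nu_i\nu_j}$ then satisfies

$$\|F-G_\ell\|_{L^\infty(T)}=O(\ell^{-m})\ \text{ for all }m,\qquad\|G_\ell\|_{C^{s+1}(T)}\le C\ell^{K+1}.$$

By interpolation, $\sum_\ell\|G_{\ell+1}-G_\ell\|_{C^{s'}(T)}<\infty$ for every $s'<s+1$. The rotation point was arbitrary, so $F\in C^{s'}_{\rm loc}(\mathcal O)$. Iteration proves the theorem. ■

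## 5. Superexponential decay

Theorem 4.5 concerns the positivity of the rate $\alpha(f)$. We now ask whether it is finite.

**Theorem 5.1.** *Let $F$ satisfy* (2).

(i) *If $F$ is linear, then $\alpha(f)=\infty$ for every $f\in V'$.*

(ii) *Let $\Omega=(0,L)\times\Omega'$, or $\Omega=(0,L)$, and let $V=H^1(\Omega)$ and $\beta=0$. Suppose that $F$ is real analytic on $\mathbb R$ and not linear. Let $W\subset H$ be any finite dimensional subspace containing $\cos(\pi x_1/L)$ and $\cos(2\pi x_1/L)$. Then $0<\alpha(f)<\infty$ for almost every $f\in W$.*

Part (i) is the familiar effect of compactness, known from the conjugate gradient method [22].

For (ii) we need a fact from potential theory. Let $\phi_n$ be subharmonic and uniformly bounded above on a plane domain $D$. Then

$$\phi_n\to-\infty\text{ on a subset of }D\cap\mathbb R\text{ of positive length}\quad\Longrightarrow\quad\phi_n\to-\infty\text{ on }D. \tag{18}$$

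Indeed, by Egorov's theorem the convergence is uniform on a compact set of positive length. That set has positive harmonic measure, and the two-constants theorem [20] applies.

Put $\tilde F(s)=F(s)-F'(0)s$, $\Phi(s)=\int_0^s\tilde F$ and $\omega_j=j\pi/L$. Let $U_j(\zeta)=\zeta+\sum_{k\ge2}c_k\zeta^k$ be the unique formal solution of

$$(\zeta\partial_\zeta)^2U-U+\omega_j^{-2}\tilde F(U)=0. \tag{19}$$

It converges near zero by the method of majorants, since $k^2-1\ge1$ for $k\ge2$. Multiplying by $\zeta U'$ and integrating gives

$$(\zeta U_j')^2=U_j^2-2\omega_j^{-2}\Phi(U_j). \tag{20}$$

**Lemma 5.2.** *Let $F$ be real analytic and not linear. For $j=1$ or $j=2$, there are indices $k_1<k_2<\dots$ and a constant $C$ such that $|c_{k_n}|\ge e^{-Ck_n}$ for all $n$, and $k_n\le Cn$ for infinitely many $n$.*

**Proof.** We first show that $U_1$ and $U_2$ are not both entire. Suppose they are. Let $\mathcal S$ be the Riemann surface of the germ of $\Phi$ at zero, including the algebraic branch points at which the variable and the value are finite. It is connected and not compact. By (20), $\Phi\circ U_j$ extends to an entire function. So $U_j$ lifts to a holomorphic map $p_j:\mathbb C\to\mathcal S$, and $p_1(0)=p_2(0)$.

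Each $p_j$ is injective. Otherwise, since $p_j$ is open, there are distinct points $\zeta_1,\zeta_2$ with the same image at which $\zeta U_j'\ne0$. There is then a local biholomorphism $\varphi$ with $\varphi(\zeta_1)=\zeta_2$ and $p_j\circ\varphi=p_j$. From (20) and $U_j\circ\varphi=U_j$ we get

$$(\varphi\,U_j'(\varphi))^2=(\zeta U_j')^2=(\zeta\varphi'\,U_j'(\varphi))^2.$$

Hence $\varphi=c\zeta$ or $\varphi=c/\zeta$. In the first case $U_j'(0)=1$ forces $c=1$, contradicting $\zeta_1\ne\zeta_2$. In the second case $U_j$ is bounded, which is impossible.

By uniformization, a non-compact connected Riemann surface containing a conformal copy of $\mathbb C$ equals that copy. Thus $p_1^{-1}\circ p_2$ is an automorphism of $\mathbb C$ fixing zero with derivative one, and so $U_1=U_2$. Then (20) gives $\Phi=0$, contrary to the assumption.

Choose $j$ such that $U=U_j$ has finite radius of convergence $R$. For real $\theta<\ln R$, the function $v(\theta)=U(e^\theta)$ solves the real analytic equation $v''=v-\omega_j^{-2}\tilde F(v)$. Monotonicity of $F$ gives $-2\Phi(s)\le F'(0)s^2$, so $|v'|\le C|v|$ by (20). Hence $v$ extends analytically past $\ln R$, and $R$ is a regular point of $U$.

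Let $k_n$ enumerate the indices with $|c_k|\ge(2R)^{-k}$. The remaining terms converge for $|\zeta|<2R$. So $\sum c_{k_n}\zeta^{k_n}$ has radius $R$ and is regular at $R$. Fabry's gap theorem [18, Chapter 5] says that every point of the circle of convergence is singular if $k_n/n\to\infty$. Therefore $\liminf k_n/n<\infty$. ■

**Proof of Theorem 5.1.** (i) Let $F(s)=cs$. Then $u(\mu)=(1+(\mu+c)T)^{-1}A^{-1}f$, where $T$ is compact, self-adjoint and non-negative on $V$. Given a large $R$, split off the finitely many eigenvalues exceeding $1/(2R)$. The remaining part of $u$ is holomorphic and bounded for $|\mu+c|\le R$. Taylor expansion gives $\varepsilon_\ell\le C_R((\mu_b+c)/R)^\ell$, and $R$ is arbitrary.

(ii) For $f\in H$ the solution is bounded. The proof of Proposition 4.1 then needs (8) only on a compact interval, so $\alpha(f)>0$. We prove finiteness in three steps.

*Step 1: a triangular structure.* Take $j$ from Lemma 5.2, and put $\omega=\omega_j$ and $m=(\gamma+\mu+F'(0))/\omega^2$. As $\mu$ runs through $\mathcal I$, $m$ runs through an interval $\mathcal M\subset(0,\infty)$. Consider the $2\pi$-periodic problem

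$$-y''+my+\omega^{-2}\tilde F(y)=2t\cos\theta. \tag{21}$$

Let $D\subset\mathbb C$ be a bounded domain that contains $\mathcal M$ and the circle $|m+1|=1/2$, and whose closure avoids $0,-1,-4,\dots$. For small $t_0<1$, the contraction principle in the algebra of absolutely convergent Fourier series gives a solution $y(m,t)$ of norm at most one, holomorphic for $m\in D$ and $|t|<t_0$. For real $t$ and $m\in\mathcal M$ it is real and even. So $u=y(\omega x_1)$ solves (3) with $f_t=2\omega^2t\cos(\omega x_1)$.

By induction, the coefficient of $t^k$ in $y$ is a trigonometric polynomial of degree at most $k$. Hence, for $k\ge1$, the $k$th Fourier coefficient has the form

$$\hat y_k(m,t)=t^k\big(a_k(m)+O(t)\big).$$

The $a_k$ involve only positive frequencies, a device familiar from [5]. We have $a_1=1/(m+1)$. For $k\ge2$, the quantity $-(k^2+m)a_k$ is the coefficient of $\zeta^k$ in $\omega^{-2}\tilde F(\sum_{i<k}a_i\zeta^i)$. Comparison with (19) shows that $(m+1)^ka_k(m)$ is holomorphic for $|m+1|<3$ and equals $c_k$ at $m=-1$.

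Define

$$\Lambda_l(g)=\frac1{2\pi i}\oint_{|m+1|=1/2}g(m)(m+1)^{l-1}\,dm,\qquad B_n(t)=\big(\Lambda_{k_l}(\hat y_{k_i}(\cdot,t))\big)_{l,i=1}^n.$$

Since $|\Lambda_l(g)|\le2^{-l}\max|g|$, we have $\|B_n(t)\|\le1$. Moreover, $\Lambda_l(a_k)=0$ for $l>k$, and $\Lambda_k(a_k)=c_k$. We restrict to those $n$ with $k_n\le Cn$ and put

$$\phi_n(t)=n^{-2}\ln\big|t^{-(k_1+\dots+k_n)}\det B_n(t)\big|.$$

These functions are subharmonic for $|t|<t_0$, and uniformly bounded above by the maximum principle. By triangularity,

$$\phi_n(0)=n^{-2}\sum_{i\le n}\ln|c_{k_i}|\ge-C. \tag{22}$$

*Step 2: one right-hand side with finite rate.* Let $t\ne0$ be real with $|t|<t_0$. For $b\in\mathbb C^n$ with $|b|=1$, put $g=\sum_ib_i\hat y_{k_i}(\cdot,t)$. Then $|g|\le1$ on $D$. On $\mathcal M$ we have $g=\int_\Omega u(\mu)\varphi_b\,dx$, where

$$\varphi_b=|\Omega|^{-1}\sum_ib_i\cos(k_i\omega x_1),\qquad\|\varphi_b\|_H\le C.$$

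Put $\ell=\lfloor n/2\rfloor$. The conditions $\int_\Omega\psi_i\varphi_b\,dx=0$ for $i\le\ell$ define a subspace of $\mathbb C^n$ of dimension at least $n/2$. For unit vectors in it, $\|g\|_{L^2(\mathcal M)}\le C\varepsilon_\ell(f_t)$. As $g'$ is bounded on $\mathcal M$, it follows that $\max_{\mathcal M}|g|\le C\varepsilon_\ell(f_t)^{2/3}$. The two-constants theorem gives $|g|\le C\varepsilon_\ell(f_t)^\vartheta$ on the circle, with a fixed $\vartheta>0$.

So at least $n/2$ singular values of $B_n(t)$ are at most $C\varepsilon_\ell(f_t)^\vartheta$, and for large $n$

$$|\det B_n(t)|\le\big(C\varepsilon_{\lfloor n/2\rfloor}(f_t)^\vartheta\big)^{n/2}.$$

Thus $\alpha(f_t)=\infty$ implies $\phi_n(t)\to-\infty$. By (18) and (22), this happens only on a null set of $t$. We fix $f_*=f_t\in W$ with $\alpha(f_*)<\infty$.

*Step 3: almost every right-hand side.* Let $g\in W$ and consider the data $f_*+sg$ for $s\in[-R,R]$. The map $u\mapsto F(u)$ is real analytic on $L^\infty(\Omega)$. The derivative of $u\mapsto u+A^{-1}(\mu u+F(u))$ is invertible on $X$ by Lemma 2.1. By the implicit function theorem, the solution is jointly analytic in $(\mu,s)$. So the corresponding operators $\mathcal C_s$ extend boundedly and holomorphically to a complex neighbourhood of $[-R,R]$.

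The functions $n^{-2}\ln\|\bigwedge^n\mathcal C_s\|$ are subharmonic and uniformly bounded above. For real $s$ they equal $(2n^2)^{-1}\sum_{i\le n}\ln\lambda_i$, which tends to $-\infty$ exactly when $\alpha(f_*+sg)=\infty$. This fails at $s=0$, so by (18) it fails for almost every $s$. Since $R$ and $g$ are arbitrary and $\alpha$ is Borel measurable, polar coordinates centred at $f_*$ finish the proof. ■

## 6. Examples

### 6.1. The experimental order of decay

In [14] the rate is estimated by averaging the numbers $\ln(E_k/E_{k+1})$. With errors measured in $V$, this average telescopes to

$$\mathrm{EOD}_\ell=\frac1\ell\ln\frac{E_1}{E_{\ell+1}},$$

which we read as $\infty$ if $E_{\ell+1}=0$. By (7), $\liminf_\ell\mathrm{EOD}_\ell=\alpha(f)$.

On a three-dimensional cylinder with Neumann conditions, Theorems 4.5 and 5.1 therefore divide all nonlinearities satisfying (2) into three classes.

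| Nonlinearity | $\liminf_\ell\mathrm{EOD}_\ell$ |
|---|---|
| linear | $\infty$ for every $f\in V'$ |
| in $\mathcal G^1$, not linear | positive for every $f\in V'$, and finite for almost every $f$ in each space $W$ of Theorem 5.1 |
| not in $\mathcal G^1$ | $0$ for all $f$ outside a meagre subset of $V'$ |

Only the finiteness in the second row uses the special geometry and boundary condition.

### 6.2. Particular nonlinearities

Let $\Omega\subset\mathbb R^3$ be any bounded Lipschitz domain.

**Example 6.1.** The functions $s^3$, $\tanh s$ and $s+\sin s$ belong to $\mathcal G^1$. For them the POD Galerkin method converges exponentially for every $f\in V'$. This includes the cubic Robin problem of [14, Example 5.1] when $\mu_a\ge0$. ◇

**Example 6.2.** The functions $\max(s,0)$ and $|s|^{p-1}s$, with $1<p<5$ and $p\ne3$, are not smooth. For generic $f$, the POD eigenvalues do not decay superalgebraically. ◇

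**Example 6.3.** The way in which a kink is regularized determines the decay. The regularization $\tfrac12(s+\sqrt{s^2+\delta^2}-\delta)$ of $\max(s,0)$, with $\delta>0$, belongs to $\mathcal G^1$ and restores exponential decay for all data. A regularization satisfying (2) that changes $\max(s,0)$ only on a bounded interval is never analytic. It leaves $\alpha(f)=0$ for generic $f$, however smooth it is. ◇
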